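# What Random Labels Certify: The Exact Range of $\mathcal V$-Information Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

$\mathcal V$-Information Growth (VI-Growth) fits a predictive family $\mathcal V$ once to the true labels and once to random labels, and reports the difference $a-b$ of the two fits. We ask what these two numbers imply about shared information, and answer exactly for balanced binary labels and families closed under monotone recalibration. We give explicit convex functions $\Lambda$ and $\Gamma$ such that, at every sample size, the $\mathcal V$-information is at least $\Lambda(a,b)$ and the mutual information (MI) is at least $\Gamma(a,b)$. No bound on the loss or on the complexity of $\mathcal V$ is needed, and neither is P-progressiveness. The closure of the attainable triples $(a,b,I_{\mathcal V})$ is exactly $\{\Lambda(a,b)\le I_{\mathcal V}\le a\}$, and $\Gamma$ is optimal wherever $b\le a$. It follows that the smallest ratio $a/b$ above which usable information is guaranteed is $2/\log_2(32/27)\approx8.16$, and that the worst-case overshoot of VI-Growth is $0.852\ldots$ bits. We also characterize the corrections that remain consistent when maximized over an infinite ordered set of families. The largest is $\Lambda$, and subtraction is not among them.

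## 1 INTRODUCTION

The $\mathcal V$-information of Xu et al. (2020) measures how much an input $X$ helps a restricted family of predictors to predict a label $Y$. Its empirical version is biased upward, since flexible families fit even random labels (Zhang et al., 2017). Ghosh and Motani (2025) subtract the fit to random labels from the fit to true labels and call the result VI-Growth. Its maximum over nested families is the ordered VI-Growth (O-VIG). A similar subtraction is used for contingency tables (Vinh et al., 2010).

Ghosh and Motani show that aggregate VI-Growth lies between zero and the $\mathcal V$-information if the family is *P-progressive*, meaning that VI-Growth is nondecreasing in the sample size. This hypothesis concerns the unknown distribution at all sample sizes, including those that were never observed. It also leaves open whether subtraction is the right way to combine the two fits. We therefore ask: **given the fit to true labels and the fit to random labels, which values of shared information are possible?**

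Earlier bounds do not determine this set. Xu et al. (2020) control the estimation error of a bounded loss by four times its Rademacher complexity (Bartlett and Mendelson, 2002), plus a deviation term. The log-loss fit to random labels is closer to an offset Rademacher complexity (Liang et al., 2015; Zhivotovskiy and Hanneke, 2016; Kanade et al., 2022), which has mainly been used to obtain rates up to constants. Zhou et al. (2021) obtain sharp constants for linear regression with Gaussian inputs. Garg et al. (2021) and Becker et al. (2026) use random labels within a single training run, and so observe different quantities. We seek the entire joint range, in the sense in which Harremoës and Vajda (2011) find the joint range of two divergences.

**Contributions:**

1. We determine the joint range of the two fits and the $\mathcal V$-information (Theorem 1), and the corresponding range for MI when VI-Growth is nonnegative (Theorem 2).
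2. We deduce the sharp threshold for certifying usable information and the sharp worst-case overshoot of VI-Growth.
3. We characterize the corrections that give a consistent ordered estimator (Theorem 3).
4. We show that a two-point condition is necessary and sufficient for a general offset symmetrization inequality (Theorem 4).

## 2 BACKGROUND

### 2.1 $\mathcal V$-Information and VI-Growth

Throughout, $Y$ is uniform on $\{-1,1\}$, $\log$ has base 2, and $\ln$ is the natural logarithm. A predictor is a function $f:\mathcal X\to[-1,1]$, which gives the label $y$ probability $(1+yf(x))/2$. For a family $\mathcal V$ containing the constants,
$$I_{\mathcal V}=I_{\mathcal V}(X\to Y)=\sup_{f\in\mathcal V}\mathbb E\log(1+Yf(X)).$$

**Definition 1 (True and Random Fits).** Let $S=(X_i,Y_i)_{i\le m}\sim P_{XY}^m$ and $S'=(X_i',Y_i')_{i\le m}\sim(P_XP_Y)^m$. Put
$$\hat a(\mathcal V)=\sup_{f\in\mathcal V}\frac1m\sum_i\log(1+Y_if(X_i)),\qquad \hat b(\mathcal V)=\sup_{f\in\mathcal V}\frac1m\sum_i\log(1+Y'_if(X'_i)).$$
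Their expectations are the *true fit* $a_m(\mathcal V)$ and the *random fit* $b_m(\mathcal V)$.

Each fit is one bit minus the optimal training cross-entropy, and lies in $[0,1]$. The aggregate VI-Growth of Ghosh and Motani (2025) is exactly $IG^m_{\mathcal V}=a_m-b_m$.

### 2.2 Assumptions

**Definition 2 (Admissible Family).** A *recalibration* is an odd nondecreasing map $\psi:[-1,1]\to[-1,1]$. A family is *admissible* if it contains the constants and contains $\psi\circ f$ for each member $f$ and each recalibration $\psi$.

Temperature scaling, smoothing and clipping are recalibrations. Any family containing the constants becomes admissible once a monotone output layer of this kind is appended. We assume as usual that suprema are measurable and that near-maximizers can be selected measurably.

**Remark 1.** Some closure assumption is necessary. Let $X$ be uniform on $[-1,1]$, and let $Y$ differ from $\operatorname{sgn}X$ independently with probability $\frac12-2\epsilon$. Take the constants together with the $\pm1$-valued predictors that differ from $\operatorname{sgn}$ at no more than $(\frac12-\epsilon)m$ points. One mistake gives such a predictor infinite loss. Hence $a_m\to1$ and $b_m\to0$, although $I_{\mathcal V}=0$ and $I(X;Y)=O(\epsilon^2)$.

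**Definition 3 (Learnable Ordered Set).** A sequence $\mathcal V_1\subseteq\mathcal V_2\subseteq\cdots$ of admissible families is *learnable* if, for each fixed $k$, $a_m(\mathcal V_k)\to I_{\mathcal V_k}$ and $b_m(\mathcal V_k)\to0$ as $m\to\infty$.

## 3 THE PROPOSED MEASURES

### 3.1 Motivation

For $t\in[0,1]$ and $p,q\ge0$, define
$$\phi(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t),$$
$$J(p,q)=\sup_{0\le t<1}\,[p\log(1+t)+q\log(1-t)]=(p+q)\,\phi\Big(\frac{(p-q)_+}{p+q}\Big),\tag{1}$$
with $J(0,0)=0$. Suppose a classifier is right on a fraction $p$ of the data, is wrong on a fraction $q$, and abstains elsewhere. At its best confidence level it scores $J(p,q)$. Two mechanisms make subtraction too optimistic at large $m$.

1. **One-sided memorization.** Let $Y$ be a function of $X$. Start from a classifier that is independent of $Y$, and allow it to abstain at finitely many of its mistakes. Then $I_{\mathcal V}=0$, while the true fit is $J(\frac12,0)=\frac12$. On random labels only half of the mistakes can be removed. The random fit is thus $J(\frac12,\frac14)\approx0.061$, which is $8.16$ times smaller.

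2. **Memorization on a budget.** Let $Y$ agree with a fixed classifier with probability $\frac34$ at every input, so that $I(X;Y)=\phi(\frac12)\approx0.19$. Allow $m/4$ predictions to be flipped. The true fit is $1$ and the random fit is $\phi(\frac12)$, so VI-Growth reports $0.81$ bits.

We will show that no admissible family behaves worse than the families built from abstentions and flips in these two ways.

### 3.2 Certified Information

**Definition 4 (Certified $\mathcal V$-Information and Certified MI).** Let $a\in(0,1]$ and $b\in[0,1]$, and write $n_\delta=\min\{1,2a-\delta\}$. Let $\delta_\Lambda$ and $\delta_\Gamma$ be the least $\delta\in[0,a]$ satisfying, respectively,
$$\frac{a+n_\delta}2\,\phi\Big(\frac{a-\delta}{a+n_\delta}\Big)\le b\qquad\text{and}\qquad a\,\phi\Big(\frac{a-\delta}a\Big)\le b.\tag{2}$$
Then $\Lambda(a,b)$ and $\Gamma(a,b)$ are the values of $n_\delta\,\phi(\delta/n_\delta)$ at $\delta_\Lambda$ and at $\delta_\Gamma$. Both are zero when $a=0$.

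Each is computed by one bisection from the two numbers that VI-Growth already requires. Table 1 gives some values.

**Table 1:** VI-Growth and certified information, in bits (rounded).

| True fit $a$ | Random fit $b$ | $a-b$ | $\Gamma(a,b)$ | $\Lambda(a,b)$ |
|---|---|---|---|---|
| 1 | 0.01 | 0.99 | 0.68 | 0.48 |
| 1 | 0.1 | 0.90 | 0.31 | 0.05 |
| 0.5 | 0.001 | 0.50 | 0.38 | 0.30 |
| 0.5 | 0.01 | 0.49 | 0.24 | 0.11 |
| 0.5 | 0.1 | 0.40 | 0.06 | 0 |

## 4 THEORETICAL RESULTS

### 4.1 Properties of Certified Information

Let $\Delta=\{(p,q,s):0\le q\le p\le s\le1,\ p+q\le1\}$, and define on $\Delta$
$$N_\Lambda=\tfrac12J(s+q,\,p),\qquad N_\Gamma=J\big(s-\tfrac{p-q}2,\ \tfrac{p-q}2\big).$$

**Q1 (Variational Form)** $\Lambda(a,b)=\min\{J(p,q):(p,q,s)\in\Delta,\ s\ge a,\ N_\Lambda\le b\}$. The same holds for $\Gamma$ with $N_\Gamma$.

**Q2 (Shape)** Both functions are convex and continuous on $[0,1]^2$, nondecreasing in $a$, and nonincreasing in $b$. Both equal $a$ when $b=0$.

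**Q3 (Ordering)** $0\le\Lambda\le\Gamma\le(a-b)_+$.

**Q4 (Positivity)** Let $c_*=2/\log(32/27)=8.159\ldots$ If $a>c_*b$, then $\Lambda(a,b)>0$. The converse holds when $a\le\frac12$.

**Q5 (Gap to VI-Growth)** Over $[0,1]^2$,
$$\max(a-b-\Lambda)=\max_{0\le\delta\le1}\big[1-\phi(\delta)-\phi(\tfrac{1-\delta}2)\big]=0.852\ldots,$$
$$\max(a-b-\Gamma)=1-2\phi(\tfrac12)=0.622\ldots$$

### 4.2 Relation to $\mathcal V$-Information and MI

**Theorem 1.** *For every distribution, every admissible $\mathcal V$ and every $m\ge1$,*
$$\Lambda(a_m,b_m)\le I_{\mathcal V}(X\to Y)\le a_m.$$
*Conversely, let $a,b\in[0,1]$ and $\Lambda(a,b)\le v\le a$. There are a distribution with continuous $X$ and a learnable ordered set such that $I_{\mathcal V_k}=v$ for all $k$, and $(a_m(\mathcal V_m),b_m(\mathcal V_m))\to(a,b)$.*

**Theorem 2.** *For every distribution, every admissible $\mathcal V$ and every $m\ge1$,*
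$$\Gamma(a_m,b_m)\le I(X;Y).$$
*Conversely, let $0\le b\le a\le1$ and $\Gamma(a,b)\le v\le1$. There are a distribution with continuous $X$ and $I(X;Y)=v$, and a learnable ordered set, such that $I_{\mathcal V_k}=\Gamma(a,b)$ for all $k$, and $(a_m(\mathcal V_m),b_m(\mathcal V_m))\to(a,b)$.*

Thus every continuous inequality that universally relates the two fits and the $\mathcal V$-information follows from Theorem 1. Combining the theorems with Q4 and Q5 gives two examples.

**Corollary 2.1.** *For admissible $\mathcal V$, the condition $a_m>c_*b_m$ implies $I_{\mathcal V}>0$. This is false for every constant smaller than $c_*$.*

**Corollary 2.2.** *Over all distributions, admissible families and sample sizes,*
$$\sup\,(IG^m_{\mathcal V}-I_{\mathcal V})=0.852\ldots,\qquad\sup\,(IG^m_{\mathcal V}-I(X;Y))=0.622\ldots,\qquad\inf IG^m_{\mathcal V}=-1.$$

**Remark 2.** These results do not contradict Ghosh and Motani (2025), who assume P-progressiveness. That assumption can fail in very simple cases, however. For $k$ positive probabilities $p_i$, the plug-in entropy has bias $-\frac{k-1}{2m}+\frac1{12m^2}(1-\sum_i1/p_i)+O(m^{-3})$ nats (Harris, 1975). Let $\mathcal V$ consist of all predictors based on one uniform sign $T(X)$, with $\mathbb E[TY]=\rho\in(0,1)$. Applying the expansion to $(T,Y)$ and to its independent version gives, in nats,
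$$IG^m_{\mathcal V}-I_{\mathcal V}=\frac{4\rho^2}{3(1-\rho^2)m^2}+O(m^{-3}).$$
VI-Growth approaches its limit from above, so this $2\times2$ table is not P-progressive.

### 4.3 Ordered Estimators

A *correction* is a continuous function $R:[0,1]^2\to\mathbb R$. Its ordered estimator is
$$T^R_m=\sup_{k\ge1}R\big(\hat a(\mathcal V_k),\hat b(\mathcal V_k)\big).$$
For $R=a-b$ this is empirical O-VIG, up to a label-entropy term that vanishes in probability. We allow infinitely many families and add no complexity penalty, so the random fit alone must prevent overfitting.

**Theorem 3.**

*(i) $T_m^R\to\sup_kI_{\mathcal V_k}$ in probability for every distribution and every learnable ordered set if and only if $R(a,0)=a$ for all $a$ and $R\le\Lambda$.*

*(ii) Suppose that $R(a,b)\le0$ whenever $b\ge a$. Then $T_m^R\to I(X;Y)$ in probability for every distribution and every learnable ordered set with $\sup_kI_{\mathcal V_k}=I(X;Y)$ if and only if $R(a,0)=a$ for all $a$ and $R\le\Gamma$.*

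So $\Lambda$ and $\Gamma$ are the largest consistent corrections for their respective targets. By Q5, subtraction fails both criteria.

### 4.4 A Two-Point Criterion

The probabilistic step behind Theorem 1 is the following equivalence. Here $Z,Z_1,\dots,Z_m$ are i.i.d., and the $\varepsilon_i$ are independent fair signs.

**Theorem 4.** *Let $\alpha,\beta,g:[-1,1]\to\mathbb R$ be bounded and measurable, with $g$ nondecreasing, and let $C\in\mathbb R$. The inequality*
$$\mathbb E\sup_{u\in\mathcal U}\Big[\frac1m\sum_i\alpha(u(Z_i))-\mathbb E\beta(u(Z))\Big]\le C+2\,\mathbb E\sup_{u\in\mathcal U}\frac1m\sum_ig(\varepsilon_iu(Z_i))\tag{3}$$
*holds for all $m$, all laws of $Z$ and all nonempty classes $\mathcal U$ of $[-1,1]$-valued functions if and only if*
$$\alpha(r)-\beta(r')\le C+g(\max\{r,r'\})+g(-\min\{r,r'\})\quad\text{for all }r,r'.\tag{4}$$

**Remark 3.** Sufficiency merges two known ideas: shifted symmetrization (Liang et al., 2015; Zhivotovskiy and Hanneke, 2016) and the one-coordinate proof of contraction (Ledoux and Talagrand, 1991). Taking $\alpha=\beta$ to be 1-Lipschitz, $g(r)=r$ and $C=0$ recovers the classical Rademacher bound. The main work here is to solve (4) for log-loss along every supporting plane of $\Lambda$, and for all confidence levels at once.

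## 5 REFLECTIONS

For balanced binary labels, the true and random fits certify exactly $\Lambda(a,b)$ bits of usable information. When $b\le a$, they certify exactly $\Gamma(a,b)$ bits of MI. Both measures need the same two optimizations as VI-Growth.

There are three limitations. First, the extremal families are classifiers with lists of exceptions. Particular architectures may permit larger corrections, and we have run no experiments. Second, the random fit must be the optimum over the admissible family, including its recalibration layer. By Q2, incomplete optimization is harmless on true labels but unsafe on random labels. Third, we have not determined the range for unbalanced labels or for more than two classes.

## A Summary of the Appendices

Appendix B proves Q1–Q5. Appendix C proves Theorem 4, then two deterministic lemmas, then the inequalities and the converses of Theorems 1 and 2, and finally Theorem 3.

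## B Proofs of the Properties

By (1), $J$ is continuous, convex and positively homogeneous. It is nondecreasing and 1-Lipschitz in $p$, and nonincreasing in $q$. Also $J(p+c,q+c)\le J(p,q)$ for $c\ge0$. Since $\phi$ is convex and $\phi(0)=0$, the ratio $\phi(t)/t$ is nondecreasing.

**Q1.** The case $a=0$ is trivial. Otherwise, take a feasible point and multiply it by $a/s$. Then raise $p$ and $q$ by a common amount until $p=a$ or $p+q=1$. Neither step increases $J(p,q)$, $N_\Lambda$ or $N_\Gamma$. We arrive at
$$p=\min\{a,\tfrac{1+\delta}2\},\qquad q=p-\delta,\qquad s=a\tag{5}$$
for some $\delta\in[0,a]$, and all such points lie in $\Delta$. At (5) we have $p+q=n_\delta\ge a$, and $N_\Lambda,N_\Gamma$ are the left sides in (2). As $\delta$ grows, $p$ does not decrease and $q$ decreases. Hence $J(p,q)=n_\delta\phi(\delta/n_\delta)$ is nondecreasing, and the least feasible $\delta$ is optimal. □

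**Q2.** Convexity, monotonicity and lower semicontinuity follow from Q1 and the compactness of $\Delta$. A finite convex function on a polytope is upper semicontinuous (Rockafellar, 1970, Theorem 10.2). If $b=0$, then $\delta=n_\delta=a$. □

**Q3.** Monotonicity of $\phi(t)/t$ shows that the first left side in (2) is at most the second. So $\delta_\Lambda\le\delta_\Gamma$. The last inequality follows from Q2 and $\Gamma(a,a)=0$. □

**Q4.** For $a>0$, we have $\Lambda>0$ exactly when $\delta=0$ violates the first condition in (2). This means $b<\frac a2\,\phi(t)/t$, where $t=a/(a+n_0)$. Now $t\ge\frac13$, with equality if $a\le\frac12$, and $3\phi(\frac13)=\log\frac{32}{27}$. □

**Q5.** By Q1, each maximum equals $\max_\Delta[s-N-J(p,q)]$ for the corresponding $N$. This expression does not decrease when $s$ is raised to $1$ and then $p,q$ are raised equally until $p+q=1$. With $\delta=p-q$, it becomes $1-\phi(\delta)-\phi(\frac{1-\delta}2)$ for $\Lambda$ and $1-\phi(\delta)-\phi(1-\delta)$ for $\Gamma$. These concave functions peak at $\delta\approx0.207$ and $\delta=\frac12$. □

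## C Proofs of the Theoretical Results

### C.1 Proof of Theorem 4

Assume (4), and write $P\beta(u)=\mathbb E\beta(u(Z))$. We claim that for every bounded $G:\mathcal U\to\mathbb R$,
$$\mathbb E\sup_u\,[G(u)+\alpha(u(Z))-P\beta(u)]\le C+\mathbb E\sup_u\,[G(u)+2g(\varepsilon u(Z))].\tag{6}$$
Let $u_z$ attain the left supremum to within $\eta$ when $Z=z$, and let $Z'$ be an independent copy of $Z$. By exchangeability, the left side is at most
$$\eta+\mathbb E\big[\tfrac12G(u_Z)+\tfrac12G(u_{Z'})+\alpha(u_Z(Z))-\beta(u_{Z'}(Z))\big].$$
Rename the pair $u_Z,u_{Z'}$ as $u^+,u^-$ so that $u^+(Z)\ge u^-(Z)$. By (4), the bracket is at most
$$C+\tfrac12\big[G(u^+)+2g(u^+(Z))\big]+\tfrac12\big[G(u^-)+2g(-u^-(Z))\big].$$
Bounding each bracket by its supremum and letting $\eta\to0$ proves (6). Now apply (6) to the $m$ summands in turn, each time conditioning on the other coordinates. Dividing by $m$ gives (3).

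For the converse, let $m=1$ and let $Z$ be uniform on $[0,1]$. Let $\mathcal U$ consist of the functions equal to $r$ on a finite set and to $r'$ elsewhere. The left side of (3) is at least $\alpha(r)-\beta(r')$, and its right side equals that of (4). □

### C.2 Two Deterministic Lemmas

We treat both measures together, using $\theta=1$ for $\Lambda$ and $\theta=\frac12$ for $\Gamma$. Given $A,B>0$ and $C\ge0$, define for $t\in[0,1)$ and $y\ge0$
$$K(t)=-\theta A\ln(1-t^2),\qquad w(t)=-A\ln(1-t)-K(t),$$
$$\ell(y)=B\ln(2-e^{-y/B}),\qquad\omega(t)=C+\ell(C+w(t))-K(t).$$
The function $\ell$ is concave, with $\ell(0)=0$ and $0\le\ell'\le1$. Since $w(t)$ is increasing, we may also regard $K$ as a function of $w$. Direct computation gives
$$\begin{aligned}\theta=1:&\quad w=A\ln(1+t),&\quad dK/dw&=2t/(1-t),\\ \theta=\tfrac12:&\quad w=A\operatorname{artanh}t,&\quad dK/dw&=t.\end{aligned}\tag{7}$$
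In both cases $K$ is convex and increasing in $w$.

Call $(A,B,C)$ *feasible* if some $t_*\in(0,1)$ satisfies
$$\min\{A\ln(1+t_*),\ \omega(t_*)\}\ge\ln2.\tag{8}$$
This forces $A>1$. The first lemma says that feasible triples supply all the linear inequalities we need.

**Lemma 1.** *Let $a,b,v\in[0,1]$. Suppose that every feasible triple satisfies*
$$(a-2\theta Ab-Bv)\ln2\le C.\tag{9}$$
*Then $v\ge\Lambda(a,b)$ if $\theta=1$, and $v\ge\Gamma(a,b)$ if $\theta=\frac12$.*

*Proof.* Suppose that the conclusion fails, and let $N$ be $N_\Lambda$ or $N_\Gamma$ accordingly. Consider the set of $(a',b',v')\in\mathbb R^3$ such that $a'\le s$, $b'\ge N$ and $v'\ge J(p,q)$ at some point of $\Delta$. This set is closed and convex, and by Q1 it omits $(a,b,v)$. Strict separation gives $\lambda,A,B\ge0$ with
$$\lambda a-2\theta Ab-Bv>\max_\Delta\,[\lambda s-2\theta AN-BJ(p,q)].$$
After a small perturbation we may assume that $A,B>0$.

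Use (1) to write $N$ as a supremum over $t\in[0,1)$, and $J(p,q)$ as a supremum over $\tau\in[0,1)$. Put $y=-B\ln(1-\tau)$, so that $\ell(y)=B\ln(1+\tau)$. For either value of $\theta$, the bracket multiplied by $\ln2$ is the infimum over $(t,\tau)$ of
$$\mathcal L=\lambda s\ln2-(s-p)A\ln(1+t)+p\,(K(t)-\ell(y))+q\,(y-w(t)).$$
The function $\mathcal L$ is continuous, affine on the compact convex set $\Delta$, and convex in $(t,\tau)$. The minimax theorem (Sion, 1958) therefore lets us exchange the maximum and the infimum. This gives $(t_*,\tau)$ for which
$$C:=\max_\Delta\mathcal L<(\lambda a-2\theta Ab-Bv)\ln2.\tag{10}$$

If $\lambda\ln2>A\ln(1+t_*)$, lower $\lambda$ until equality holds. Throughout this change the maximum is attained at $s=1$. Since $a\le1$, the left side of (10) falls at least as fast as the right side, so (10) persists. The origin lies in $\Delta$, so $C\ge0$, and (10) then forces $\lambda>0$. Rescale $(\lambda,A,B,C)$ so that $\lambda=1$. Now $A\ln(1+t_*)\ge\ln2$.

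Write $K,w$ for their values at $t_*$. Evaluating $\mathcal L$ at $(1,0,1)$ and at $(\frac12,\frac12,\frac12)$ gives
$$\ln2+K-\ell(y)\le C,\qquad\ln2+K+y-\ell(y)-w\le2C.$$
If $y\le C+w$, the first inequality gives $\omega(t_*)\ge\ln2$, because $\ell$ is nondecreasing. If $y>C+w$, the second gives the same, because $y-\ell(y)$ is nondecreasing. Thus $(A,B,C)$ is feasible, and (10) contradicts (9). □

Condition (8) concerns only a correct prediction made with full confidence. The second lemma extends it to every prediction, with the same constants.

**Lemma 2.** *For each feasible triple there is a recalibration $\psi$ with $|\psi|\le t_*$ such that*
$$\ln(1+r)\le A\ln(1+\psi(r))\qquad(-1\le r\le1),\tag{11}$$
$$\ln(1+r)\le\omega(\psi(r))\qquad(0\le r\le1).\tag{12}$$

*Proof.* For $r\in[0,1]$, let $\psi(r)$ be the least $t\in[0,t_*]$ with
$$\ln(1+r)\le\min\{A\ln(1+t),\ \omega(t)\}.$$
It exists by (8), is nondecreasing in $r$, and vanishes at $0$. Extend $\psi$ to an odd function. It remains to prove (11) at $-r$ for $r>0$. With $t=\psi(r)$, this reads
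$$(1+r)+(1-t)^A\ge2.$$
Here $t>0$, so minimality and continuity give $1+r=(1+t)^A$ or $1+r=e^{\omega(t)}$. In the first case the claim follows from convexity, as $A>1$.

For the second case, define
$$\Phi(y)=\ln\frac{e^{\ell(y)}+e^{-y}}2,\qquad F(w)=C+\Phi(C+w)-K.$$
Since $(1-t)^A=e^{-w-K}$, we have
$$e^{\omega(t)}+(1-t)^A=2e^{F(w(t))}.$$
By (8), $F(w_*)\ge0$ at $w_*=w(t_*)$. It suffices to show that $F\ge0$ on $[0,w_*]$.

Substitute $y=Bu$, where $u=z+\ln\cosh z$ and $z\ge0$. Then $dy/dz=B(1+\tanh z)$, and
$$\Phi(y)=\ln\cosh Bz-B\ln\cosh z,\qquad\Phi'(y)=\frac{e^{-z}\sinh((B-1)z)}{\cosh Bz}.$$
If $B\le1$, then $\Phi'\le0$. Hence $F$ is nonincreasing, and we are done.

Let $B>1$. For $y>0$,
$$(\ln\Phi')'(y)=\frac{(B-1)\coth((B-1)z)-B\tanh Bz-1}{B(1+\tanh z)}.$$
Because $c\coth(cz)$ increases with $c$, the numerator is at most $2B/\sinh(2Bz)-1$. Next,
$$\sinh^2x=(\cosh x-1)(\cosh x+1)\ge\tfrac12x^2\cosh x,$$
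so $|(1/\sinh x)'|\le2/x^2$. Integrating from $2Bz$ to $2Bu$ gives
$$\frac{2B}{\sinh2Bz}-\frac{2B}{\sinh2Bu}\le2\Big(\frac1z-\frac1u\Big)\le\frac{2\ln\cosh z}{z^2}\le1.$$
The numerator is therefore at most $2B/\sinh2y$, and
$$(\ln\Phi')'(y)\le\frac2{\sinh2y}.\tag{13}$$

We now bound $K'=dK/dw$ in the opposite direction, using (7). For $\theta=1$, $K'$ is convex in $w$ and vanishes at $0$, so $(\ln K')'\ge1/w$. For $\theta=\frac12$, we have $(\ln K')'=2/(A\sinh(2w/A))$ with $A>1$. In both cases
$$(\ln K')'(w)\ge\frac2{\sinh2w}.\tag{14}$$
By (13) and (14), the ratio $\Phi'(C+w)/K'(w)$ is nonincreasing for $w>0$. Hence $F'$ can change sign only from positive to negative, and the minimum of $F$ on $[0,w_*]$ is at an endpoint. Finally, $F(0)=C+\Phi(C)\ge0$, since $\Phi(0)=0$ and $\Phi'\ge0$. □

### C.3 The Inequalities of Theorems 1 and 2

Fix a feasible triple and take $\psi$ from Lemma 2. Put
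$$\alpha(r)=\ln(1+r),\qquad g(r)=A\ln(1+\psi(r)).$$
For $r>0$, write $w$ and $K$ for their values at $\psi(r)$. By Lemma 1, it suffices to prove (9).

**Theorem 1 ($\theta=1$).** Let $\chi$ be the recalibration with $\chi(r)=1-e^{-(C+w)/B}$ for $r>0$. Put $\beta(r)=B\ln(1+\chi(r))$. Both $g$ and $\beta$ are bounded, and for $r>0$,
$$g(r)=w,\qquad g(-r)=-w-K,\qquad\beta(r)=\ell(C+w),\qquad\beta(-r)=-C-w.$$
We verify (4). For $r'\le r$, it states that
$$\alpha(r)-g(r)\le C+\beta(r')+g(-r').\tag{15}$$
The left side is at most $0$ by (11). If $r'\le0$, the right side equals $0$ or $C$, so (15) holds.

If $r'>0$, the right side is the value at $w'=w(\psi(r'))\in[0,w]$ of the concave function
$$D(w)=C+\ell(C+w)-w-K.$$
It is therefore at least $\min\{D(0),D(w)\}$. We have $D(0)\ge0$. By (12), $D(w)=\omega(\psi(r))-g(r)\ge\alpha(r)-g(r)$. So (15) holds in this case too.

For $r<r'$, condition (4) reads $\alpha(r)-g(-r)\le C+\beta(r')+g(r')$. Its left side is nondecreasing in $r$, so it follows from the case $r=r'$.

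Since $g$ and $\beta$ are bounded, (4) persists when $\alpha$ is replaced by the bounded function $\max\{\alpha,-M\}$ for large $M$. Apply Theorem 4 to the functions $u(x,y)=yf(x)$ with $f\in\mathcal V$. As $\chi$ is odd and $\chi\circ f\in\mathcal V$, we have $\mathbb E\beta(Yf(X))\le BI_{\mathcal V}\ln2$. As $\psi$ is odd, $\psi\circ f\in\mathcal V$ and $(X,\varepsilon Y)\sim P_XP_Y$, the right side of (3) is at most $C+2Ab_m\ln2$. Thus
$$(a_m-BI_{\mathcal V})\ln2\le C+2Ab_m\ln2,$$
which is (9). The upper bound $I_{\mathcal V}\le a_m$ is the inequality $\sup\mathbb E\le\mathbb E\sup$. □

**Theorem 2 ($\theta=\frac12$).** We use a coordinatewise maximal coupling, as in Marton (1986). At an input $x$, let $\sigma(x)$ be a most likely label, and put
$$\rho=|\mathbb E[Y\mid X=x]|,\qquad p=\tfrac{1+\rho}2,\qquad q=\tfrac{1-\rho}2,\qquad c(x)=C+B\phi(\rho)\ln2.$$
We claim that for all $r\in[-1,1]$,
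$$p\,\alpha(r)\le\tfrac12g(r)+\tfrac\rho2g(-r)+c(x).\tag{16}$$
For $r\le0$, this follows from $\alpha(r)\le g(r)\le g(-r)$. For $r>0$ we have $g(\pm r)=\pm w-K$, so the two $g$ terms sum to $qw-pK$. By (12) and then (1),
$$p\,\alpha(r)-(qw-pK)\le C+p\,\ell(C+w)-q\,(C+w)\le C+BJ(p,q)\ln2=c(x).$$

Now construct $S'$ from $S$, keeping the inputs. If $Y_i=\sigma(X_i)$, flip it with probability $\rho/(2p)$, independently across $i$. Otherwise keep it. Each $Y_i'$ is then fair given $X_i$, so $S'\sim(P_XP_Y)^m$. Using (16) when $Y_i=\sigma(X_i)$ and (11) otherwise, every $f$ satisfies
$$\alpha(Y_if(X_i))\le\mathbb E\big[g(Y_i'f(X_i))\mid S\big]+\mathbf 1\{Y_i=\sigma(X_i)\}\frac{c(X_i)}{p(X_i)}.$$
Average over $i$, take the supremum over $f$, and take expectations. Since $\psi\circ f\in\mathcal V$ and $\mathbb E\phi(\rho(X))=I(X;Y)$, we obtain
$$a_m\ln2\le Ab_m\ln2+C+BI(X;Y)\ln2,$$
which is (9). □

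### C.4 The Converses of Theorems 1 and 2

For a set $\mathcal H$ of functions $\mathcal X\to\{-1,0,1\}$, let $\mathcal V(\mathcal H)$ consist of the constants and all $th$ with $t\in[0,1]$ and $h\in\mathcal H$. This family is admissible. If $h$ is right with frequency $p$ and wrong with frequency $q$, its best multiple scores $J(p,q)$. The best constant scores $0$ in the population and $o(1)$ in probability on samples.

Below, $X$ is uniform on $[-1,1]$. Sample points are almost surely distinct, and changing finitely many values does not affect a population score. The limits in probability follow from the law of large numbers and the continuity of $J$. They pass to expectations because the fits are bounded. For fixed $k$, changing $k$ values moves sample frequencies by at most $k/m$, so the ordered sets below are learnable. When $a=0$, take $p=q=\delta=0$.

**Theorem 1.** Let $Y=\operatorname{sgn}X$, and take $(p,q)$ from (5) at $\delta_\Lambda$. Partition $[-1,1]$ into four sets, and define a base classifier and its permitted changes as follows.

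| Probability of the set | Base value | Permitted new value |
|---|---|---|
| $p$ | $\operatorname{sgn}x$ | none |
| $p+q-a$ | $-\operatorname{sgn}x$ | $0$ |
| $a-p$ | $-\operatorname{sgn}x$ | $\operatorname{sgn}x$ |
| $1-p-q$ | $0$ | none |

Let $\mathcal H_k^1$ contain the classifiers with at most $k$ permitted changes. Its population score is $J(p,q)=\Lambda(a,b)$. When $k=m$, each sample point can be optimized separately. On $S$, the right and wrong frequencies tend to $a$ and $0$. On $S'$ they tend to
$$\frac p2+\frac{p+q-a}2+(a-p)=\frac{a+q}2\qquad\text{and}\qquad\frac p2.$$
The limiting triple of true fit, random fit and information is thus $(a,N_\Lambda,\Lambda(a,b))$, with $N_\Lambda\le b$.

Choose $\kappa\in[0,\frac12]$ with $\phi(2\kappa)=b$. Let $\mathcal H_k^2$ contain the classifiers obtained from $-\operatorname{sgn}$ by at most $\kappa k$ flips. Its limiting triple is
$$\big(J(\kappa,1-\kappa),\ J(\tfrac12+\kappa,\tfrac12-\kappa),\ 0\big)=(0,b,0).$$
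Let $\mathcal H^3$ contain only $\operatorname{sgn}(x)\mathbf 1\{|x|\le v\}$, whose limiting triple is $(v,0,v)$. The families $\mathcal V_k=\mathcal V(\mathcal H^1_k\cup\mathcal H_k^2\cup\mathcal H^3)$ realize the coordinatewise maximum of the three triples, which is $(a,b,v)$. □

**Theorem 2.** Take $(p,q)$ from (5) at $\delta=\delta_\Gamma$, and let $n=p+q$. Put $h_0(x)=\operatorname{sgn}(x)\mathbf 1\{|x|\le n\}$, and define $Y$ by $\mathbb E[Y\mid X]=(\delta/n)h_0(X)$, with $0/0=0$. Then $Y$ is balanced, $h_0$ is right with probability $p$ and wrong with probability $q$, and
$$I(X;Y)=J(p,q)=\Gamma(a,b).$$
Let $\mathcal H_k$ contain the classifiers obtained from $h_0$ by flipping at most $(a-p)k$ values and setting at most $(n-a)k$ values to zero. Then $\mathcal V_k=\mathcal V(\mathcal H_k)$ has information $\Gamma(a,b)$.

For $k=m$, the two budgets sum to $qm$ and are best spent on mistakes. On $S$, mistakes have limiting frequency $q$, so the fit tends to $J(a,0)=a$. On $S'$ they have limiting frequency $n/2\ge q$, so the fit tends to
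$$J\big(\tfrac n2+a-p,\ \tfrac n2-q\big)=J\big(a-\tfrac\delta2,\ \tfrac\delta2\big)=b.$$
The last equality holds because the second condition in (2) is tight at $\delta_\Gamma$ when $b\le a$.

To raise the MI, append to $X$ a coordinate that equals $Y$ on an independent event of probability $\lambda$ and equals $0$ otherwise. Let the predictors ignore it. The MI becomes $\lambda+(1-\lambda)\Gamma(a,b)$, which can be made equal to $v$. □

### C.5 Proof of Theorem 3

We first show that $\sup_k|\hat a(\mathcal V_k)-a_m(\mathcal V_k)|\to0$ in probability.

For an admissible $\mathcal V$, let $\hat a^\circ$ be the fit of the subfamily $\{\frac m{m+1}f:f\in\mathcal V\}$. Since $1+\frac m{m+1}r\ge\frac m{m+1}(1+r)$,
$$\hat a-\log(1+1/m)\le\hat a^\circ\le\hat a.$$
Changing one observation changes $\hat a^\circ$ by at most $\log(2m+1)/m$. For fixed $\epsilon>0$, McDiarmid's inequality therefore gives $\Pr(|\hat a-a_m|>\epsilon)\to0$, uniformly over admissible families.

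For each $m$, split the indices $k$ into at most $1+\lceil1/\epsilon\rceil$ consecutive blocks, on each of which $a_m(\mathcal V_k)$ varies by at most $\epsilon$. Every family in a block lies between the first family of the block and the union of the block. The union is admissible. By monotone convergence, the true fits of these two families differ by at most $\epsilon$. A union bound over these boundedly many families shows that all deviations are at most $2\epsilon$, with probability tending to one.

The same argument applies to $\hat b$. Since $R$ is uniformly continuous,
$$T_m^R-\sup_kR\big(a_m(\mathcal V_k),b_m(\mathcal V_k)\big)\to0\quad\text{in probability}.\tag{17}$$

*Sufficiency.* By Theorem 1 in case (i), or Theorem 2 in case (ii), the supremum in (17) is at most the target. By learnability, its lower limit is at least $R(I_{\mathcal V_k},0)=I_{\mathcal V_k}$ for every $k$. Hence it converges to the target.

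*Necessity.* For the ordered sets of C.4, the choice $k=m$ shows that the supremum in (17) has lower limit at least $R(a,b)$. In case (i), take $v=\Lambda(a,b)$ to obtain $R\le\Lambda$. In case (ii), take $v=\Gamma(a,b)$ to obtain $R\le\Gamma$ for $b\le a$. The hypothesis on $R$ covers $b\ge a$.

Finally, use the construction for Theorem 2 with $b=0$ and $v=a$. Both budgets vanish, so all the $\mathcal V_k$ coincide, and $I_{\mathcal V_k}=I(X;Y)=a$. Then $T_m^R\to R(a,0)$, and consistency forces $R(a,0)=a$ in both cases. □
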